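# The Worst-case Error Exponent of the Event-triggered MW-MSR Algorithm under Bounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far apart the normal agents can remain under the event-triggered multi-hop weighted mean subsequence reduced (MW-MSR) algorithm of Yuan and Ishii. The network is $(f+1)$-strongly robust with $l$ hops, the Byzantine agents are $f$-local, and delays are at most $\tau$. Each of the $N$ normal agents updates at least once in $\theta$ steps, with weights at least $\gamma\le 1/2$. For a triggering threshold tending to $c_0$, we bound the limiting disagreement by $4c_0\gamma^{-N\max\{2,\theta+\tau\}/2}$. When $\tau=0$ and $\theta\ge2$, this halves the exponent of the earlier bound $4N\theta c_0\gamma^{-N\theta}$. That bound was stated for every $\tau$, and we show that it fails for large $\tau$. For every $\theta$ and $\tau$, one-hop networks with large $f$ and $N$ show that our exponent cannot be reduced by any constant factor. Lastly, if the agents pause for a logarithmically growing time after each update, the limiting disagreement is at most $4c_0\gamma^{-N}$, whatever the finite values of $\theta$ and $\tau$.

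## I. Introduction

Resilient consensus asks the normal agents of a network to agree although some agents send false data. Byzantine agents may even send different data to different neighbors. In mean subsequence reduced (MSR) algorithms, each agent discards the most extreme values that it holds and averages the rest. The graphs on which this succeeds are described by robustness conditions [2], [3]. Relaying messages over several hops weakens these conditions [4], [5], also when delays are present [6].

Event-triggered algorithms save communication by sending a state only after it has moved by more than a threshold. If the threshold tends to $c_0>0$, some disagreement may remain. The design question is how small $c_0$ must be to guarantee an error level $c$.

Let $N$ be the number of normal agents and $\gamma\le1/2$ a lower bound on their weights. For synchronous one-hop networks with malicious agents, Wang and Ishii [7] obtained the condition $c_0\le\gamma^Nc/(4N)$. For a different update rule, they obtained one of order $\gamma^{N-1}c$. The closest work to ours is by Yuan and Ishii [1]. It treats Byzantine agents, multi-hop relays, delays of at most $\tau$, and at least one update in every $\theta$ steps. Its Theorem 4.1 asserts that, on strongly robust graphs, level $c$ is reached if

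$$c_0\le \frac{\gamma^{N\theta}}{4N\theta}\,c, \tag{1}$$

whatever the value of $\tau$. Delay-dependent guarantees are known for other protocols. The ternary protocol of [8] has a condition with exponent $(\tau+1)n-1$ for $n$ agents, and [9] gives convergence rates for delayed averaging without adversaries.

In this paper, we keep the algorithm, the $f$-local threat model and the graph condition of [1], and prove the following.

1. Level $c$ is reached if $c_0\le\frac14\gamma^{N\max\{2,\theta+\tau\}/2}c$ (Theorem 1). This improves (1) whenever $\tau\le\theta$. In the exponent, $N$ can be replaced, up to rounding, by a depth parameter that is at most $2$ for complete graphs.
2. With a waiting rule that uses no knowledge of $N$, $\theta$ or $\tau$, the condition $c_0\le\frac14\gamma^Nc$ suffices (Theorem 2). This improves on (1) for all $\theta$ and $\tau$, at the price of less frequent updates.
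3. Neither exponent can be reduced by a constant factor in a theorem covering all $f$ and $l$ (Theorem 3). The examples have $l=1$ and large $f$ and $N$.
4. Without the waiting rule, condition (1) is not sufficient for large $\tau$. It fails on a four-node graph, for every $l$.

Our analysis builds on the layer-by-layer propagation argument of [2], [3]. The new step is to split the network at a suitable median and to start the propagation on its two sides at different times. Showing different phases of an oscillation to different receivers by means of delays is an idea from [10, Proposition 4.3]. There the oscillating nodes are adversarial, whereas here they are normal. Dwell times are a standard tool in event-triggered control (see, e.g., [11]).

Section II gives the model, and Section III describes the algorithm and the graph notions. Section IV proves the upper bounds and Section V the lower bounds. Section VI works out the four-node example, and Section VII concludes.

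## II. Preliminaries

### A. Network Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph, where $(j,i)\in\mathcal E$ means that $j$ can send to $i$. Paths consist of distinct nodes. Fix a relay range $l\ge1$, and let $\mathcal N_i^{l-}$ be the set of nodes having a path of at most $l$ hops to $i$. Paths ending at $i$ are *independent* if no two of them share a node other than $i$.

A message consists of a real value and the path along which it travelled. Node $i$ holds at most one message for each path of at most $l$ hops ending at $i$. A *cover* of a set of such messages is a subset of $\mathcal V\setminus\{i\}$ that meets all of their paths.

### B. Update Rule

The nodes are divided into the normal set $\mathcal N$, of size $N\ge1$, and the adversary set $\mathcal A$. A normal node $i$ has a state $x_i[k]$ and a last transmitted state $\hat x_i[k]$. Their values for $-\tau\le k\le0$ are the initial data.

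If a path $P$ from $j$ to $i$ contains only normal nodes, the value that $i$ holds for $P$ at time $k$ is

$$\hat x_j\big[k-\tau^P[k]\big],\qquad 0\le\tau^P[k]\le\tau. \tag{2}$$

We assume this delay bound, as does [1], and use nothing else about the relay mechanism.

Each normal node is *active* at least once in any $\theta$ consecutive steps. Unless stated otherwise, it updates whenever it is active. Transmissions are determined by

$$\hat x_i[k+1]=\begin{cases}x_i[k+1],&\text{if }|\hat x_i[k]-x_i[k+1]|>c_0+c_1[k],\\ \hat x_i[k],&\text{otherwise.}\end{cases} \tag{3}$$

Here $c_0\ge0$, $c_1[k]\ge0$ and $c_1[k]\to0$. Unlike [1], we do not require $c_1$ to be monotone or to vanish in finite time.

### C. Threat Model

**Definition 1.** A set $\mathcal F\subset\mathcal V$ is *$f$-local* if $|\mathcal N_i^{l-}\cap\mathcal F|\le f$ for all $i\notin\mathcal F$.

The set $\mathcal A$ is $f$-local and its nodes are Byzantine. Thus a message whose path meets $\mathcal A$ may have any value or be missing. As in [1], paths cannot be forged.

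### D. Resilient Asymptotic Consensus

**Definition 2.** The normal nodes reach *resilient consensus at error level $c$* if every execution has the following two properties.

1. *Safety:* all normal states stay in a bounded interval $\mathcal S$ determined by the normal initial data.
2. *Agreement:* $\limsup_{k\to\infty}|x_i[k]-x_j[k]|\le c$ for all $i,j\in\mathcal N$.

## III. Event-triggered Algorithm Design

### A. The Event-triggered MW-MSR Algorithm and a Waiting Rule

In the algorithm of [1], a normal node $i$ acts as follows at time $k$.

1. *Receive step.* It collects the messages that it holds. If it does not update, it sets $x_i[k+1]=x_i[k]$ and goes to step 3.
2. *Update step.* Among the messages with value above $x_i[k]$, it discards as many of the highest as possible, subject to the discarded set having a cover of at most $f$ nodes. It treats the lowest messages below $x_i[k]$ in the same way. Then $x_i[k+1]$ is the mean of $x_i[k]$ and the remaining values.
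3. *Transmit step.* It applies (3) and transmits if $\hat x_i$ has changed.

We call $x_i[k]$ and the remaining values the *averaged values*. Let $\gamma\in(0,1/2]$ be a lower bound on their weights at all normal nodes. Our upper bounds also hold for unequal convex weights that are at least $\gamma$.

The algorithm lets a node decline to update. We will also study the following use of this freedom.

**Waiting rule.** A node updates at its first active time. After an update at time $k$, it next updates at its first active time not earlier than $k+w(k)$, where $w(k)=\lceil\log_2(k+2)\rceil$.

### B. Strongly Robust Graphs and Their Depth

**Definition 3** ([1], [6]). A graph is *$r$-robust with $l$ hops* if, of any two disjoint nonempty node sets, one contains a node with $r$ independent paths of at most $l$ hops starting outside that set. The graph $\mathcal G$ is *$r$-strongly robust with $l$ hops* if deleting any $f$-local set leaves a graph with this property.

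For $\mathcal X\subseteq\mathcal N$, let $\partial\mathcal X$ be the set of nodes of $\mathcal X$ that have $f+1$ independent paths of at most $l$ hops, each starting in $\mathcal N\setminus\mathcal X$ and containing only normal nodes. Call $\mathcal X$ *closed* if it is nonempty and $\partial\mathcal X=\emptyset$. If $\mathcal G$ is $(f+1)$-strongly robust with $l$ hops, then any two closed sets intersect.

Put $\mathcal X_0=\mathcal X$ and $\mathcal X_{r+1}=\mathcal X_r\setminus\partial\mathcal X_r$. The *depth* $\delta(\mathcal X)$ is the least $r$ with $\mathcal X_r=\emptyset$, or $\infty$ if there is none. The sets $\mathcal X_r$ shrink strictly until they are empty or closed. Hence a set with no closed subset has finite depth, and a finite depth is at most $|\mathcal X|$.

**Definition 4.** The *depth $h$ of the normal network* is the maximum of $\delta(\mathcal X)+\delta(\mathcal Y)$ over disjoint sets $\mathcal X,\mathcal Y\subseteq\mathcal N$ of finite depth with $\mathcal X\cup\mathcal Y\ne\mathcal N$.

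We always have $h\le N-1$. In a complete graph, a nonempty set has depth $1$ if at least $f+1$ normal nodes lie outside it, and it is closed otherwise. There, $h\le2$.

The next lemma provides the median used in our analysis.

**Lemma 1.** Let $\mathcal G$ be $(f+1)$-strongly robust with $l$ hops. Among any real numbers $x_i$, $i\in\mathcal N$, there is one, $\mu$, such that $\{i:x_i>\mu\}$ and $\{i:x_i<\mu\}$ both have finite depth.

*Proof.* Let $\mu$ be the largest of the numbers for which $\{i:x_i\ge\mu\}$ contains a closed set. It exists because $\mathcal N$ is closed. By maximality, $\{i:x_i>\mu\}$ contains no closed set. The set $\{i:x_i<\mu\}$ is disjoint from a closed set, so it contains none either. ∎

## IV. Consensus Analysis

Let $\overline x[k]$ and $\underline x[k]$ be the maximum and minimum of all $x_i[s]$ and $\hat x_i[s]$ with $i\in\mathcal N$ and $k-\tau\le s\le k$. Our main results are as follows.

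**Theorem 1.** Let $\mathcal G$ be $(f+1)$-strongly robust with $l$ hops, and let the normal nodes run the event-triggered MW-MSR algorithm under the model of Section II. They reach resilient consensus at error level $c$, with $\mathcal S=[\underline x[0],\overline x[0]]$, if

$$c_0\le\frac{1-\gamma}{2}\,\gamma^{\kappa}c,\qquad \kappa=\max\left\{h,\left\lceil\frac{h(\theta+\tau)}2\right\rceil\right\}. \tag{4}$$

In particular, $c_0\le\frac14\gamma^{N\max\{2,\theta+\tau\}/2}c$ suffices.

**Theorem 2.** In the setting of Theorem 1, let the normal nodes use the waiting rule. For all $\theta$ and $\tau$, they reach resilient consensus at error level $c$, with the same $\mathcal S$, if

$$c_0\le\frac{1-\gamma}{2}\,\gamma^{h+1}c. \tag{5}$$

In particular, $c_0\le\frac14\gamma^Nc$ suffices.

We first record the standard properties of the update step.

**Lemma 2.** Suppose that normal node $i$ updates at time $k$.

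(a) All its averaged values lie in $[\underline x[k],\overline x[k]]$.

(b) If it holds values at most $v$ on $f+1$ independent paths, then some averaged value is at most $v$. The same holds with "at least" in place of "at most".

*Proof.* (a) By (2), the path of every message with value above $\overline x[k]$ meets $\mathcal A$. These messages are the highest ones, they exceed $x_i[k]$, and $\mathcal A\cap\mathcal N_i^{l-}$ covers them. So they are all discarded. The lower bound is symmetric.

(b) If $x_i[k]\le v$, there is nothing to prove. Otherwise the $f+1$ messages lie below $x_i[k]$. No $f$ nodes cover them all, so one of them remains. The other case is symmetric. ∎

By Lemma 2(a) and (3), $\overline x[k]$ is nonincreasing and $\underline x[k]$ is nondecreasing under any update schedule. This proves safety in both theorems. Denote the limits by $\overline x_\infty$ and $\underline x_\infty$. For agreement it suffices to bound their difference.

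**Lemma 3.** Let $\mathcal G$ be $(f+1)$-strongly robust with $l$ hops. Take $\varepsilon>0$ and integers $1\le\Delta\le\Theta$, and put

$$\Lambda=\Theta+\tau,\qquad e(m)=m+\left\lceil\frac{m(\Lambda-1)}{\Delta}\right\rceil,\qquad \rho=\frac{c_0+\varepsilon}{1-\gamma}+\gamma^{-\tau}\varepsilon .$$

Let $k_0\ge1$ satisfy

$$\overline x[k_0]\le\overline x_\infty+\varepsilon,\qquad \underline x[k_0]\ge\underline x_\infty-\varepsilon,\qquad c_1[k]\le\varepsilon\ \text{ for }k\ge k_0-1. \tag{6}$$

Suppose that, within $[k_0,k_0+2N\Lambda]$, each normal node updates at least once in any $\Theta$ consecutive steps and at most once in any $\Delta$ consecutive steps. Then there are integers $m_1,m_2\ge0$ with $m_1+m_2\le h$ and

$$\overline x_\infty-\underline x_\infty\le2\rho\,\gamma^{-\max\{h,\ \lceil(e(m_1)+e(m_2))/2\rceil\}}. \tag{7}$$

*Proof.* Put $\eta=c_0+\varepsilon$, $\sigma=\gamma/(1-\gamma)$ and $t=k_0+N\Lambda$. For $k\ge k_0$, define the nonnegative gaps

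$$p_i[k]=\overline x_\infty+\varepsilon-x_i[k],\qquad q_i[k]=x_i[k]-\underline x_\infty+\varepsilon .$$

Their sum is the constant $V=\overline x_\infty-\underline x_\infty+2\varepsilon$. By (3) and (6), we have $|\hat x_i[k]-x_i[k]|\le\eta$ for $k\ge k_0$.

At these times every averaged value is at most $\overline x_\infty+\varepsilon$, and a node's own state has weight at least $\gamma$. Therefore

$$p_i[k+1]\ge\gamma\,p_i[k]\ \text{ if $i$ updates at time $k$},\qquad p_i[k+1]=p_i[k]\ \text{ otherwise.} \tag{8}$$

All statements about $p$ below also hold for $q$, by symmetry.

*Step 1: some node is always close to the top.* We claim that

$$\min_{i\in\mathcal N}p_i[k]\le\eta+\gamma^{-\tau}\varepsilon\qquad\text{for all }k\ge k_0. \tag{9}$$

Suppose that the minimum equals $\eta+a$ with $a>0$. Then $\hat x_i[k]\le\overline x_\infty+\varepsilon-a$ for all normal $i$. By (8), $p_i[k+s]\ge\gamma^\tau a$ for $0\le s\le\tau$. Each $\hat x_i[k+s]$ equals $\hat x_i[k]$ or one of $x_i[k+1],\dots,x_i[k+s]$. Hence

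$$\overline x_\infty\le\overline x[k+\tau]\le\overline x_\infty+\varepsilon-\gamma^\tau a,$$

which gives (9).

*Step 2: propagation of a gap.* Let $\mathcal X$ have finite depth $m$, and let $n\ge0$ be an integer with $t_0:=t-n\Delta\ge k_0$. Suppose that $p_j[k]\ge g$ for all $j\in\mathcal N\setminus\mathcal X$ and all $k\in[t_0,t]$. We claim that

$$g\le\rho\,\gamma^{-\max\{m,\ e(m)-n\}}. \tag{10}$$

We may assume $g\ge0$. Writing $y^+=\max\{y,0\}$, set

$$b_r[k]=g\,\gamma^{\,r+\lceil(k-t-r)^+/\Delta\rceil}.$$

This is nonincreasing in both $k$ and $r$, and $b_{r+1}[k+1]=\gamma b_r[k]$. We show by induction on $r\le m$ that

$$p_i[k]\ge b_r[k]-\sigma\eta\quad\text{for } i\in\mathcal N\setminus\mathcal X_r,\ \ t_0+r\Lambda\le k\le t_0+m\Lambda. \tag{11}$$

All these times lie in $[k_0,k_0+2N\Lambda]$.

For $r=0$ and $k\le t$, (11) follows from the hypothesis. For $r=0$ and $k>t$, it follows from (8), because a node updates at most $\lceil(k-t)/\Delta\rceil$ times in the steps $t,\dots,k-1$.

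Now assume (11) for some $r<m$. Take a normal node $i\notin\mathcal X_{r+1}$ and a time $k$ with $t_0+(r+1)\Lambda\le k\le t_0+m\Lambda$. If $i\notin\mathcal X_r$, it suffices to use $b_{r+1}\le b_r$.

Otherwise $i\in\partial\mathcal X_r$. Let $k'<k$ be its last update time before $k$. Then $k'\ge k-\Theta\ge t_0+r\Lambda+\tau$. At time $k'$, node $i$ holds on $f+1$ independent paths values of the form $\hat x_j[s]$, with $j\in\mathcal N\setminus\mathcal X_r$ and $t_0+r\Lambda\le s\le k'$. Each of them satisfies

$$\overline x_\infty+\varepsilon-\hat x_j[s]\ge p_j[s]-\eta\ge b_r[k']-(1+\sigma)\eta .$$

By Lemma 2, one averaged value has a gap at least this large, and the others have nonnegative gaps. Since $\gamma(1+\sigma)=\sigma$, we get

$$p_i[k]=p_i[k'+1]\ge\gamma b_r[k']-\sigma\eta=b_{r+1}[k'+1]-\sigma\eta\ge b_{r+1}[k]-\sigma\eta .$$

This proves (11).

For $r=m$ and $k=t_0+m\Lambda$, inequality (11) applies to every normal node. Here $k-t-m=m(\Lambda-1)-n\Delta$, so $b_m[k]=g\gamma^{\max\{m,e(m)-n\}}$. By (9), this is at most $(1+\sigma)\eta+\gamma^{-\tau}\varepsilon=\rho$. This proves (10).

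*Step 3: combining the two sides.* Apply Lemma 1 to the states at time $t$. Let $m_1$ and $m_2$ be the depths of

$$\mathcal X=\{i\in\mathcal N:x_i[t]>\mu\},\qquad \mathcal Y=\{i\in\mathcal N:x_i[t]<\mu\}.$$

Some normal node has state $\mu$, so $m_1+m_2\le h$. By symmetry we may assume $m_1\le m_2$. Put $g=\overline x_\infty+\varepsilon-\mu$. The normal nodes outside $\mathcal X$ have $p_j[t]\ge g$, so (10) with $n=0$ yields

$$g\le\rho\,\gamma^{-e(m_1)}. \tag{12}$$

On the other side we start earlier. Take $n=\lfloor(e(m_2)-e(m_1))/2\rfloor\ge0$. Since $\Delta\le\Lambda$, we have $\Delta\,e(m_2)\le(2m_2+1)\Lambda\le2N\Lambda$, and hence $t-n\Delta\ge k_0$.

A normal node $j\notin\mathcal Y$ has $p_j[t]\le g$ and updates at most $n$ times in the steps $t-n\Delta,\dots,t-1$. Reading (8) backwards gives $p_j[k]\le\gamma^{-n}g$, that is,

$$q_j[k]\ge V-\gamma^{-n}g\qquad\text{for }t-n\Delta\le k\le t.$$

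Apply (10) to $q$ and $\mathcal Y$, and then use (12). The result is

$$V\le\rho\,\gamma^{-(e(m_1)+n)}+\rho\,\gamma^{-\max\{m_2,\ e(m_2)-n\}}.$$

The numbers $e(m_1)+n$ and $e(m_2)-n$ are the floor and the ceiling of $(e(m_1)+e(m_2))/2$. This proves (7). ∎

*Proof of Theorem 1.* Apply Lemma 3 with $\Delta=1$, $\Theta=\theta$ and any sufficiently large $k_0$. Then $e(m)=m(\theta+\tau)$, so the maximum in (7) is at most $\kappa$. Letting $\varepsilon\to0$ gives

$$\overline x_\infty-\underline x_\infty\le\frac{2c_0}{1-\gamma}\gamma^{-\kappa}\le c .$$

The last assertion follows from $h\le N-1$ and $\gamma\le1/2$. ∎

*Proof of Theorem 2.* Successive update times $k<k'$ of a node satisfy $w(k)\le k'-k\le w(k)+\theta-1$. The function $w$ is nondecreasing and equals $\Delta$ on $[2^{\Delta-1}-1,\,2^\Delta-2]$.

Given $\varepsilon>0$, put $k_0=2^{\Delta-1}$ and $\Theta=\Delta+\theta-1$. For sufficiently large $\Delta$, condition (6) holds, $\Delta\ge N(\theta+\tau)$, and $k_0+2N\Lambda\le2^\Delta-2$. Thus Lemma 3 applies. For $m\le N$,

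$$e(m)=2m+\left\lceil\frac{m(\theta+\tau-2)}{\Delta}\right\rceil\le2m+1 .$$

The maximum in (7) is therefore at most $h+1$. Since $\rho$ does not depend on $\Delta$, we may let $\varepsilon\to0$ and conclude as before. ∎

For $\tau=0$ and $\theta\ge2$, Theorem 1 replaces $\gamma^{N\theta}$ in (1) by its square root and removes the factor $N\theta$. For $\theta=1$ and $\tau=0$, the gain lies only in the prefactor and in replacing $N$ by $h$. Taking $c_0=0$ gives exact asymptotic consensus for every vanishing threshold $c_1[k]$, summable or not. We do not revisit the necessity of the graph condition, which is treated in [4], [6].

## V. Tightness Analysis

In this section $l=1$, $c_0>0$, $c_1\equiv0$ and $D=\theta+\tau$. The algorithm uses equal weights, as in Section III.

Call a nonempty node set *tight* if each of its nodes has at most $2f$ in-neighbors outside it. A graph is $(2f+1)$-robust exactly when any two tight sets intersect. Such a graph is $(f+1)$-strongly robust, because deleting an $f$-local set removes at most $f$ in-neighbors of each remaining node.

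**Theorem 3.** Let $\theta\ge1$ and $\tau\ge0$.

(a) Let $f\ge2$ and let $m\ge2$ be even. There is a $(2f+1)$-robust graph with $f$ Byzantine nodes, $N=(f+1)m+2f$ normal nodes and weight bound $\gamma=1/(3f+2)$ that has the following property. In some execution with all delays equal to $\tau$, two normal states always differ by at least

$$c_0\left[\Big(\frac{f+2}{2}\Big)^{(f-1)mD/2}-2\right]. \tag{13}$$

(b) Let $f,M\ge1$. There is a $(2f+1)$-robust graph with $f$ Byzantine nodes, $N=M+4f+1$ normal nodes and weight bound $\gamma=1/(4f+1)$ that has the following property. For suitable initial data and Byzantine values, and under any update schedule and delays, two normal states always differ by $c_0[f(f+1)^M-1]$.

(c) For every $\beta<1$ there are $f$ and $\gamma$ such that, for infinitely many $N$, the error in the setting of Theorem 1 can exceed $c_0\gamma^{-\beta N\max\{2,D\}/2}$. Likewise, the error in the setting of Theorem 2 can exceed $c_0\gamma^{-\beta N}$.

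*Proof of (a).* The adversary will drive a wave around a ring. One group of nodes always sees a crest and another always sees a trough, so neither group ever transmits.

*The graph.* Let $M=(f+1)m$. Take a ring $\mathcal R=\mathbb Z_M$ and three further sets $\mathcal U,\mathcal L,\mathcal A$ of $f$ nodes each. Let $\mathcal R_0$ and $\mathcal R_1$ consist of the ring nodes congruent to $0$ and $1$ modulo $m$, respectively. They are disjoint and have $f+1$ nodes each. The edges are as follows.

| Node | In-neighbors |
|---|---|
| $j\in\mathcal R$ | $j-1$, $\mathcal U$, $\mathcal L$, $\mathcal A$ |
| in $\mathcal U$ | the rest of $\mathcal U$, $\mathcal R_0$, $\mathcal A$ |
| in $\mathcal L$ | the rest of $\mathcal L$, $\mathcal R_1$, $\mathcal A$ |
| in $\mathcal A$ | all other nodes |

Normal in-degrees are at most $3f+1$, so $\gamma=1/(3f+2)$ is a valid weight bound.

*Robustness.* Let $\mathcal X$ be a tight set disjoint from $\mathcal A$. Each of its nodes has at most $f$ normal in-neighbors outside $\mathcal X$. A node of $\mathcal U$ has $2f$ normal in-neighbors. So if $\mathcal X$ meets $\mathcal U$, it has at least $f+1$ nodes in $\mathcal U\cup\mathcal R_0$. The same holds for $\mathcal L$ and $\mathcal L\cup\mathcal R_1$. In particular, $\mathcal X$ meets $\mathcal R$.

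If $\mathcal X$ does not contain $\mathcal R$, some ring node in $\mathcal X$ has its predecessor outside. Then $\mathcal X$ contains at least $f+1$ of the $2f$ nodes of $\mathcal U\cup\mathcal L$. It follows that any two tight sets avoiding $\mathcal A$ intersect. Moreover, $|\mathcal X|\ge2f+2$, since $\mathcal X$ either contains $\mathcal R$ or meets both $\mathcal U$ and $\mathcal L$.

A tight set that meets $\mathcal A$ omits at most $2f$ of the $M+3f$ nodes. Thus all tight sets have more than $2f$ nodes, and one that meets $\mathcal A$ intersects every other. The graph is $(2f+1)$-robust.

*The execution.* Put

$$T=\frac{MD}{2},\qquad K=T-mD+1=\frac{(f-1)mD}{2}+1,\qquad \lambda=\frac2{f+2},\qquad W=\frac{c_0}{4}\lambda^{-K}.$$

Then $T$ is a multiple of $D$, and $W\ge c_0$. The *phase* of ring node $j$ at time $k$ is $k-jD$ modulo $2T$.

A ring node updates at the phases $0,\dots,T-\theta$, when it holds the value $2W$ from each Byzantine node. It also updates at the phases $T,\dots,2T-\theta$, when it holds $-2W$ from each. It is inactive at the other phases, which come in runs of length $\theta-1$. The nodes of $\mathcal U$ and $\mathcal L$ update at every step and hold the Byzantine values $2W$ and $-2W$, respectively.

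The initial data are constant on $[-\tau,0]$, with $\hat x=x$. They equal $W$ on $\mathcal U$ and $-W$ on $\mathcal L$. A ring node starts at $W-c_0/f$ if its phase at time $0$ lies in $[1,T]$, and at $-W+c_0/f$ otherwise.

Define the nonincreasing function

$$E(s)=2W\lambda^{\min\{s,\,T-\theta+1\}}+\frac{c_0}{f},\qquad0\le s\le T.$$

We claim that the following hold at all times.

- **(i)** On $\mathcal U$, $\hat x=W$ and $W-c_0\le x\le W$. On $\mathcal L$, $\hat x=-W$ and $-W\le x\le-W+c_0$.
- **(ii)** On $\mathcal R$, $|x_j|<W$, $|\hat x_j|<W$ and $|\hat x_j-x_j|\le c_0$.
- **(iii)** For $0\le s\le T$, a ring node at phase $s$ has $W-x_j\le E(s)$, and a ring node at phase $T+s$ has $W+x_j\le E(s)$.

The case $s=0$ of (iii) always follows from (ii). At time $0$ all phases are multiples of $D$, and $\tau<D$. So during $[-\tau,0]$ each phase stays within $[1,T]$ or within $[T+1,2T]$, and the initial data satisfy the claims. Assume that the claims hold up to time $k\ge0$.

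*Ring nodes.* By symmetry, consider a node $j$ whose phase at time $k$ is $s\in[0,T-1]$. If $s>T-\theta$, it does not move, and $E(s+1)=E(s)$.

If $s\le T-\theta$, it discards the $f$ values $2W$ and the $f$ values $-W$. Hence

$$x_j[k+1]=\frac{x_j[k]+\hat x_{j-1}[k-\tau]+fW}{f+2}.$$

Together with (3), this preserves (ii). The phase of node $j-1$ at time $k-\tau$ is $s+\theta\le T$. Thus $W-\hat x_{j-1}[k-\tau]\le E(s+\theta)+c_0\le E(s)+c_0$, and

$$W-x_j[k+1]\le\frac{2E(s)+c_0}{f+2}=2W\lambda^{s+1}+\frac{c_0}f=E(s+1).$$

This preserves (iii).

*Nodes of $\mathcal U$ and $\mathcal L$.* At time $k-\tau$, the phases of the nodes of $\mathcal R_0$ fill a residue class modulo $mD$. One of them therefore lies in $[K,T]$. Since $K\le T-\theta+1$, we have $E(K)=c_0/2+c_0/f\le c_0$. So a node $u\in\mathcal U$ holds a ring value of at least $W-2c_0$.

Node $u$ discards the Byzantine values and keeps the $f-1\ge1$ values $W$ from the rest of $\mathcal U$. It keeps a value below $x_u[k]$ only when all $f+1$ ring values are below $x_u[k]$, and then it keeps just the largest of them.

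Consider the distances of its averaged values from $W$. At least one is $0$, at most one lies in $(c_0,2c_0]$, and the others are at most $c_0$. Their mean is at most $c_0$. Thus $W-c_0\le x_u[k+1]\le W$, and no event occurs. The argument for $\mathcal L$ is symmetric, so (i) is preserved.

By (i), the states in $\mathcal U$ and $\mathcal L$ always differ by at least $2W-2c_0$. Since $\lambda\le1/2$, this is at least (13). ∎

*Proof of (b).* We adapt the familiar example of a chain with a drift. Take a complete graph on $4f+1$ nodes. In it, choose disjoint sets $\mathcal A$ and $\mathcal U$ of size $f$ and one further node $v_0$. Add nodes $v_1,\dots,v_M$ and a set $\mathcal L$ of $f$ nodes.

The in-neighbors of $v_j$, $j\ge1$, are $v_{j-1}$, $\mathcal U$, $\mathcal A$ and $\mathcal L$. Those of a node of $\mathcal L$ are $v_M$, $\mathcal U$, $\mathcal A$ and the rest of $\mathcal L$. All in-degrees are at most $4f$.

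Order the nodes by listing the complete graph, then $v_1,\dots,v_M$, then $\mathcal L$. Each added node has at least $2f+1$ earlier in-neighbors, so the earliest node of a tight set lies in the complete graph. The set then contains at least $2f+1$ of those $4f+1$ nodes. Hence any two tight sets intersect.

Put $W=f(f+1)^Mc_0$, and let the Byzantine nodes always send $-W$. Take the following constant initial data:

- $x=\hat x=W$ at the normal nodes of the complete graph;
- $x=\hat x=W(f+1)^{-j}$ at $v_j$;
- $x=c_0$ and $\hat x=0$ on $\mathcal L$.

Every updating node discards the Byzantine values, so the complete graph stays at $W$. Each added node also discards $f$ values equal to $W$. A node $v_j$ with state $y$ then averages $y$, $(f+1)y$ and $f$ zeros, and obtains $y$. A node of $\mathcal L$ averages $c_0$, $fc_0$ and $f-1$ zeros, and obtains $c_0$. No state changes and no event occurs, so the disagreement remains $W-c_0$. ∎

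*Proof of (c).* Let $\mathrm{err}$ denote the lower bound in (a) or (b). For fixed $f$, as $N\to\infty$, the ratio $\log(\mathrm{err}/c_0)/(N\log(1/\gamma))$ tends to

$$\frac D2\cdot\frac{f-1}{f+1}\cdot\frac{\log((f+2)/2)}{\log(3f+2)}\quad\text{in (a)},\qquad \frac{\log(f+1)}{\log(4f+1)}\quad\text{in (b)}.$$

As $f\to\infty$, these limits tend to $D/2$ and $1$, respectively. For Theorem 1, use (a) if $D\ge2$ and (b) if $D=1$. For Theorem 2, use (b), which holds under every schedule. ∎

With $f=m=2$ and $\theta=1$, part (a) gives an error of at least $(2^{\tau+1}-2)c_0$ on a fixed graph with ten normal nodes. So, without a change such as the waiting rule, no general bound independent of $\tau$ exists, even for synchronous updates and constant delays.

## VI. Numerical Example

We now give a small counterexample to (1) that works for every relay range. Take the complete graph on $\{1,2,3,4\}$, with $f=1$ and node 4 Byzantine. It is $2$-strongly robust with $l$ hops for every $l$. Let $\theta=1$, $\tau=22$, $c_0>0$ and $c_1\equiv0$.

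Put $\nu=2$ if $l=1$ and $\nu=3$ if $l\ge2$. Let $g=\nu c_0/5$ and $2W=g(\nu^{11}+1)$. At time $0$, nodes 1, 2 and 3 have $x=\hat x$ equal to $W$, $-W$ and $-W+g$, respectively. Node 4 relays nothing and sends only to node 3. Its value is $2W$ at times congruent to $0,\dots,10$ modulo $22$, and $-2W$ at the other times.

Suppose for now that $\hat x_1$ and $\hat x_2$ stay constant. In the first eleven steps, node 3 discards the messages originating at nodes 2 and 4 and averages its state with $\nu-1$ copies of $W$. Its distance from $W$ falls from $g\nu^{11}$ to $g$. It transmits at the eleventh step:

- For $\nu=3$, every move is at least $1.2c_0$.
- For $\nu=2$, the first nine moves are at least $1.6c_0$. The last two are $0.8c_0$ and $0.4c_0$, which together exceed $c_0$.

By symmetry, its motion has period $22$. We have $\hat x_3=W-g$ at times congruent to $11$, and $\hat x_3=-W+g$ at times congruent to $0$. For the initial data, extend this motion periodically to negative times and keep nodes 1 and 2 constant.

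Choose the delays so that node 1 holds, on every available path from node 3, the value from the latest time congruent to $11$. If $l\ge2$, it also holds the value $2W$ that node 4 sent one step before that time. Treat node 2 symmetrically. All these delays are at most $22$.

Node 1 then discards the messages originating at nodes 2 and 4, and any message it keeps has value $W-g$. So $x_1$ stays in $[W-g,W]$ and node 1 never triggers. The same reasoning applies to node 2, which justifies our supposition by induction on time. Hence $x_1-x_2\ge g(\nu^{11}-1)$ at all times.

At most $3$ paths end at a node when $l=1$, and at most $15$ for any $l$. This gives the weight bounds in Table I.

**Table I. Consensus error on the four-node graph, in units of $c_0$.**

| Relay range | $\gamma$ | Level asserted by (1) | This execution | With the waiting rule (Theorem 2) |
|---|---|---|---|---|
| $l=1$ | $1/4$ | $768$ | more than $818$ | less than $171$ |
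| $l\ge2$ | $1/16$ | $49{,}152$ | more than $106{,}287$ | less than $8{,}739$ |

The example locates a gap in the proof in [1]. That proof bounds the delayed value of a neighbor by a threshold known to hold for the neighbor's current state. Here node 3 is near $-W$ while node 1 still holds a value from it near $W$.

## VII. Conclusion

For the event-triggered MW-MSR algorithm on strongly robust graphs with bounded delays, we have bounded the consensus error by $4c_0\gamma^{-N\max\{2,\theta+\tau\}/2}$. Delays can increase the error exponentially, and a logarithmic waiting rule restores the bound $4c_0\gamma^{-N}$. Both exponents are optimal up to a factor $1-o(1)$, as shown by one-hop networks with growing $f$ and $N$. The best exponent for a fixed $f$, or for a fixed $l\ge2$, remains open.

## References

[1] L. Yuan and H. Ishii, "Event-triggered approximate Byzantine consensus with multi-hop communication," arXiv:2204.08883, 2022. All statements about [1] refer to this version. A journal article of the same title appeared in *IEEE Trans. Signal Processing*, 2023.

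[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Selected Areas in Communications*, vol. 31, 2013.

[3] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," *Proc. ACM PODC*, 2012.

[4] L. Su and N. H. Vaidya, "Reaching approximate Byzantine consensus with multi-hop communication," *Information and Computation*, vol. 255, 2017.

[5] L. Yuan and H. Ishii, "Resilient consensus with multihop communication," *IEEE Trans. Automatic Control*, 2025; arXiv:2201.03214.

[6] L. Yuan and H. Ishii, "Asynchronous approximate Byzantine consensus: A multi-hop relay method and tight graph conditions," *Automatica*, 2025; arXiv:2403.07640.

[7] Y. Wang and H. Ishii, "Resilient consensus through event-based communication," *IEEE Trans. Control of Network Systems*, vol. 7, 2020; arXiv:1811.00691.

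[8] H. Matsume, Y. Wang, and H. Ishii, "Resilient self/event-triggered consensus based on ternary control," arXiv:2012.13158, 2020.

[9] A. Nedić and A. Ozdaglar, "Convergence rate for consensus with delays," *J. Global Optimization*, vol. 47, 2010.

[10] S. M. Dibaji and H. Ishii, "Resilient consensus of second-order agent networks: Asynchronous update rules with delays," *Automatica*, vol. 81, 2017; arXiv:1701.03430.

[11] F. Xiao, Y. Shi, and W. Ren, "Robustness analysis of asynchronous sampled-data multi-agent networks with time-varying delays," arXiv:1710.02014, 2017.
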